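# Admissibility of localized linear consensus is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A consensus algorithm is admissible if it works, without re-tuning, in networks of every size. We prove that admissibility is undecidable. This holds for identical single or double integrators of one fixed, large dimension, on undirected graphs of degree at most three. Each agent applies a stable linear compensator, determined by its number of neighbors, to the sum of its relative measurements. The critical network size has no computable bound, and every sound test for admissibility misses some admissible design. With multi-hop feedback, the same holds for integrators of any higher order. We then ask whether a stability margin helps. For degree-dependent compensators it does: a margin that is uniform over all graphs of a given maximum degree is equivalent to a local dissipation inequality, and can be approximated on networks of explicitly bounded size. For third-order consensus with absolute feedback gains that may depend on the short cycles through an agent, it does not. Using the uncomputability of the sofic value, we show that the limit of the admissible gains cannot even be approximated.

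## I. Introduction

Tegling, Bamieh and Sandberg [1], [2] showed that a distributed controller can work in small networks and destabilize large ones. For integrators of order $n\ge3$, the standard consensus algorithm with fixed gains fails beyond a critical size $\bar N$ whenever the algebraic connectivity tends to zero. They call a design that works at every size *admissible*, and they ask which local dynamical properties determine admissibility.

Two approaches to this question are well developed. If all agents use the same compensator, the closed loop decouples along the eigenvalues of a Laplacian [3], and Routh–Hurwitz criteria apply to each mode. This is the method of [1]. Otherwise, one can use local sufficient conditions based on dissipativity or Nyquist plots [4]–[7], or build stability into the design, as in serial consensus [8]. It is natural to look for a checkable condition that is both necessary and sufficient, or at least for a bound on the network sizes that must be examined.

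Our main result, Theorem 2, is that neither exists. It needs only two departures from the scalar modal setting: the agents are vector-valued, and their compensator may depend on their degree. The agents have no labels and exchange no messages, and the closed loop is linear and time-invariant. Corollary 6 extends the result to every higher order, using multi-hop feedback.

We also determine what a margin can recover. For degree-dependent compensators, Theorems 8 and 9 give an exact local characterization and a finite-size approximation of the margin over all bounded-degree graphs. Theorem 11 shows that no such approximation exists once gains may depend on short cycles. That theorem concerns the scalar third-order algorithm of [1] with absolute feedback added.

The closest earlier work is that of Blondel and Tsitsiklis [9] and Blondel and Canterini [10] on products of matrices, and our reduction starts from a theorem in [10]. Undecidability is also known for the stability of constrained predictive control [11], for networks of finite-state programs [12], and for spectral gaps of spin systems [13], where transitions can occur at enormous sizes [14]. These results use switching, nonlinearity, or a state space that grows exponentially with the network. Here the matrix products must be produced by identical linear agents on an unlabeled graph, and the design must remain stable on all graphs that encode nothing. To our knowledge, admissibility has not previously been shown to be undecidable.

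Section II sets up the model. Section III proves the main result, Section IV treats margins, and Section V concludes.

## II. Problem setup

### A. Network model and definitions

Fix $q\ge3$. Let $\mathfrak G_q$ be the class of connected, undirected, unweighted simple graphs with $N\ge2$ nodes and degrees $d_i\le q$. For $\mathcal G\in\mathfrak G_q$, let $\mathcal N_i$ be the neighbor set of node $i$, $A$ the adjacency matrix and $D$ the degree matrix. Put
$$L=D-A,\qquad P=D^{-1}A.$$
The matrix $D^{1/2}PD^{-1/2}$ is symmetric with spectrum in $[-1,1]$, so $\|P\|\le\sqrt q$. Norms are Euclidean, and Kronecker factors $\otimes I$ are omitted when clear. We write $\mathbf j=\sqrt{-1}$ and
$$\mathbb H=\{s\in\mathbb C:\operatorname{Re}s\ge0,\ s\ne0\}.$$

### B. The consensus algorithm

Agent $i$ has dynamics $x_i^{(n)}=u_i$, with $x_i\in\mathbb R^m$, and applies
$$u_i=-K_{d_i}(s)\sum_{j\in\mathcal N_i}(x_i-x_j).\tag{1}$$
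A *design* is a list $K_1,\dots,K_q$ of proper, stable $m\times m$ transfer matrices with entries in $\mathbb Q(s)$, implemented by minimal realizations. The choice $K_d=K/d$ is the architecture of [3]. Write $\mathbf K=\operatorname{diag}(K_{d_i})$ and
$$Z_{\mathcal G}(s)=s^nI+\mathbf K(s)L.$$

### C. Conditions for consensus and admissibility

A network reaches consensus if $x_i^{(k)}-x_j^{(k)}\to0$ for all $i,j$ and $k<n$, from every initial state of the agents and compensators.

**Definition 1.** A design is *admissible* on a class $\mathfrak C\subseteq\mathfrak G_q$ if it reaches consensus on every graph in $\mathfrak C$. Otherwise, its *critical size* $\bar N$ is the least number of nodes of a graph in $\mathfrak C$ on which it fails.

**Definition 2.** A *sound test* is an algorithm that accepts only admissible designs. It is allowed to run forever on the designs that it does not accept.

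Any systematic search for a checkable certificate is a sound test. A hierarchy of linear matrix inequalities is one example.

**Lemma 1.** *Suppose that every $K_d(0)$ is symmetric positive definite. Then consensus is reached on $\mathcal G$ if and only if $Z_{\mathcal G}$ is invertible on $\mathbb H$. If $Z_{\mathcal G}(s)$ is singular with $\operatorname{Re}s>0$, the disagreement grows exponentially from some initial state.*

*Proof.* The closed-loop characteristic polynomial is $\det Z_{\mathcal G}$ times the characteristic polynomials of the compensators, which are Hurwitz. Near $s=0$, the Schur complement of $\mathbf K^{-1}Z_{\mathcal G}=s^n\mathbf K^{-1}+L$ on $\ker L$ is
$$s^n\Big(\frac1N\sum_iK_{d_i}(0)^{-1}+O(s)\Big).$$
So zero is an eigenvalue of multiplicity exactly $nm$. Its generalized eigenspace consists of the states in which all agents agree and the compensators are at rest. This proves sufficiency.

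Conversely, let $Z_{\mathcal G}(s)v=0$ with $s\in\mathbb H$ and $v\neq0$. Then $Lv\ne0$, and $x=e^{st}v$ is a complex solution whose disagreement grows at rate $\operatorname{Re}s$. Take its real and imaginary parts. ∎

## III. Undecidability of admissibility

### A. Main result

**Theorem 2.** *Let $n\in\{1,2\}$, and let $\mathfrak C\subseteq\mathfrak G_q$ contain all trees of maximum degree at most three. There are a dimension $m$ and a bound on the compensator orders, both depending only on $q$, such that the following hold for designs (1) of that dimension and order.*

*(a) No algorithm decides admissibility on $\mathfrak C$.*

*(b) No computable function of the description length bounds the critical size of the inadmissible designs.*

*(c) Every sound test fails to accept some admissible design.*

*These statements hold already for designs that reach consensus on every graph containing a cycle and are exponentially unstable wherever they fail.*

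In particular, $\mathfrak C$ may consist of the trees, the planar graphs, the graphs of bounded genus, or all graphs in $\mathfrak G_q$.

The reduction uses the undecidability of strict cut-point emptiness for probabilistic automata of fixed dimension. We absorb the cut-point into the vector $\beta$.

**Lemma 3** ([10])**.** *There is an integer $p$ for which the following problem is undecidable. Given column-stochastic $M_0,M_1\in\mathbb Q^{p\times p}$ and nonnegative $\alpha,\beta\in\mathbb Q^p$, is there a binary word $w=w_1\cdots w_k$ with*
$$g(w):=\beta^TM_{w_k}\cdots M_{w_1}\alpha>1\,?$$

Call such a word *accepted*. We first remove the case $g(w)=1$. If $Q$ is a common denominator of the data, then $g(w)$ is a multiple of $Q^{-k-2}$. Append a diagonal entry $1/Q$ to both matrices, an entry $1$ to $\alpha$, and an entry $-1/(2Q^2)$ to $\beta$. This lowers $g(w)$ by $\frac12Q^{-k-2}$. The accepted words are unchanged, and all other words now satisfy $|g(w)|<1$.

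We keep the notation $p,M_0,M_1,\alpha,\beta$ for the enlarged data. The matrices are nonnegative with column sums at most one, so all their products have norm at most $\sqrt p$. In particular, we can compute a number $\bar g\ge1$ with $g(w)\le\bar g$ for all $w$. In this section, $C$ denotes constants that are computable from $q$ and these data and do not depend on the graph.

### B. Graphs that spell words

A *graph polynomial* is a polynomial with rational coefficients in the noncommuting matrices $A$ and $D$, the same for all graphs in $\mathfrak G_q$. If a graph polynomial is always diagonal, with entries in a fixed finite set of integers, then any rational-valued function of it is again a graph polynomial, by interpolation.

Let $\mathcal G_0=\mathcal G$, and obtain $\mathcal G_{t+1}$ by deleting every edge incident to a leaf of $\mathcal G_t$. The remaining edges, if any, always form a connected graph. Let $A_t,D_t$ be the adjacency and degree matrices of $\mathcal G_t$, and let $J_t$ be the diagonal projection onto its leaves.

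Give node $i$ the *color*
$$c_i=\sum_{t=0}^4\big([D_t]_{ii}-2\big).$$
Draw an arrow $j\to i$ if $i$ and $j$ are adjacent in $\mathcal G_5$, both have degree at most two in $\mathcal G_5$, and $c_i\equiv c_j+1\pmod3$. An edge carries at most one arrow. Put $S_{ij}=1$ if $j\to i$, and $S_{ij}=0$ otherwise. Let $J=J_5$.

**Definition 3.** The graph $\mathcal G$ *spells* $w=w_1\cdots w_{\ell-1}$ if the edges of $\mathcal G_5$ form a directed path $i_0\to\dots\to i_\ell$, with $\ell\ge1$ and $c_{i_k}\equiv w_k\pmod 2$ for $0<k<\ell$.

**Lemma 4.** *The matrices $S$, $S^T$, $J$ and $\operatorname{diag}(c_i)$ are graph polynomials. Those for $S$ and $S^T$ can be chosen so that every monomial contains $A$. Every word is spelled by a tree of maximum degree at most three. A graph with a cycle spells no word.*

*Proof.* A leaf has only one neighbor, so $A_tJ_tA_t$ is diagonal and counts adjacent leaves. Hence
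$$A_{t+1}=(I-J_t)A_t(I-J_t),\qquad D_{t+1}=(I-J_t)(D_t-A_tJ_tA_t).$$
Since $J_t$ is a function of $D_t$, all these matrices are graph polynomials by induction. Both $S$ and $S^T$ are sums of three terms $EA_5E'$, where $E,E'$ are diagonal projections determined by $D_5$ and the colors. This proves the first two claims.

Given $w$, take a path with $\ell+11$ nodes and call its middle nodes $i_0,\dots,i_\ell$. Attach to $i_k$ a pendant path whose length lies in $\{0,\dots,5\}$, is congruent to $k$ modulo 3 and, if $0<k<\ell$, is congruent to $w_k$ modulo 2. Five rounds of deletion leave exactly the middle path, and $c_{i_k}$ equals the length of the pendant path. This tree spells $w$.

Finally, the edges of a cycle are never deleted. ∎

### C. Reading a word with nearest-neighbor feedback

**Lemma 5.** *There are integers $m,\kappa$ depending only on $q$ with the following property. From the automaton one can compute $m\times m$ matrix polynomials $\Phi_1(\phi),\dots,\Phi_q(\phi)$, with rational coefficients, degree at most $\kappa$ and $\Phi_d(0)=0$, such that the following holds for every $\mathcal G\in\mathfrak G_q$. Put*
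$$W(\phi)=I-\operatorname{diag}(\Phi_{d_i}(\phi))P,\qquad 
\Delta(\phi)=\begin{cases}1-g(w)\phi^{2\kappa\ell}&\text{if $\mathcal G$ spells }w_1\cdots w_{\ell-1},\\1&\text{if $\mathcal G$ spells no word.}\end{cases}$$
*If $|\phi|<1$ or $\phi=1$, then $W(\phi)$ is singular exactly when $\Delta(\phi)=0$. If $|\phi|<1$ and $\Delta(\phi)\neq0$, then*
$$\|W(\phi)^{-1}\|\le C(1-|\phi|)^{-4}\max\{1,|\Delta(\phi)|^{-1}\}.\tag2$$

*Proof.* We first build a multi-hop operator. It sends a vector forward along the arrows, multiplying it by the matrices it meets, and sends a scalar back.

Let $\rho=(3+4\mathbf j)/5$. This number has modulus one and is not an algebraic integer, so it is not a root of unity. Put $F=(S\otimes I_p)\operatorname{diag}(M_{c_i\bmod2})$ and
$$\mathcal T_0=\begin{bmatrix}\rho F&0\\ \bar\rho\,S^TJ\otimes\beta^T&\bar\rho S^T\end{bmatrix},\quad 
U=\begin{bmatrix}\rho\,SJ\otimes\alpha\\0\end{bmatrix},\quad V=\begin{bmatrix}0&J\end{bmatrix},\quad \mathcal T=\mathcal T_0+UV.$$

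Each node meets at most two arrows. So at most two directed walks of a given length start at any node, and at most two end there. The Schur test gives $\|F^k\|\le2\sqrt p$ and $\|S^k\|\le2$ for all $k$. Therefore $R(z)=(I-z\mathcal T_0)^{-1}$ satisfies
$$\|R(z)\|\le C(1-|z|)^{-2},\qquad |z|<1.$$
The matrices $F$ and $S^T$ are nonnegative with spectral radius at most one. By the Perron–Frobenius theorem, their eigenvalues of modulus one are roots of unity. Hence $R(1)$ also exists.

Expanding the resolvent gives
$$zVR(z)U=\sum_{k,l\ge1}z^{k+l}\rho^k\bar\rho^{\,l}\,J(S^T)^lJ\,(I\otimes\beta^T)F^{k-1}(SJ\otimes\alpha).$$
A nonzero term requires a directed walk of positive length between leaves of $\mathcal G_5$. Such a walk never reverses an edge and passes only through nodes of degree two, so it covers all edges of $\mathcal G_5$. The sum is therefore zero if $\mathcal G$ spells no word. If $\mathcal G$ spells $w$, only $k=l=\ell$ contributes, and the sum is $g(w)z^{2\ell}e_{i_0}e_{i_0}^T$. By continuity, these formulas also hold at $z=1$.

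Set $z=\phi^\kappa$ and note that $1-|z|\ge1-|\phi|$. The determinant lemma and the Woodbury identity
$$(I-z\mathcal T)^{-1}=R+zRU(I-zVRU)^{-1}VR$$
prove both conclusions with $I-\phi^\kappa\mathcal T$ in place of $W$.

To obtain rational coefficients, replace $\rho$ by the corresponding $2\times2$ rotation matrix. The resulting operator, again called $\mathcal T$, is unitarily equivalent to the direct sum of the operators for $\rho$ and $\bar\rho$. The conclusions are unchanged.

It remains to reduce to one hop. By Lemma 4 and $A=DP$, the operator $\mathcal T$ is a sum of terms
$$D^{a_0}PD^{a_1}\cdots PD^{a_k}\otimes H,\qquad 1\le k\le\kappa,$$
with rational matrices $H$. The list of monomials, the size of $H$, and $\kappa$ depend only on $q$. For each term, give every node $k$ vector registers, and let $m$ be the total dimension per node. Define three operators:

- $\mathcal B$ writes its input, multiplied by $D^{a_k}$, into the first register of each term.
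- $\mathcal N$ moves register $l<k$ to register $l+1$, multiplied by $\phi D^{a_{k-l}}$.
- $\mathcal O$ sums the last registers, multiplied by $\phi^{\kappa-k+1}D^{a_0}\otimes H$.

Each acts node by node, through blocks that depend only on $d_i$ and $\phi$. By construction,
$$(\mathcal NP)^\kappa=0,\qquad \mathcal OP(I-\mathcal NP)^{-1}\mathcal B=\phi^\kappa\mathcal T.$$
Set $\operatorname{diag}(\Phi_{d_i})=\mathcal N+\mathcal B\mathcal O$, which vanishes at $\phi=0$. With $Y=(I-\mathcal NP)^{-1}$, we get $\det W=\det(I-\phi^\kappa\mathcal T)$ and
$$W^{-1}=Y+Y\mathcal B(I-\phi^\kappa\mathcal T)^{-1}\mathcal OPY.$$
The norms of $Y$, $\mathcal B$ and $\mathcal O$ are at most $C$ for $|\phi|\le1$, so the lemma follows. ∎

### D. Proof of Theorem 2

We construct compensators that perform ordinary consensus at low frequencies and implement Lemma 5 near $s=\pm\mathbf j$.

*Step 1: The filters.* Let
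$$b(s)=\frac{2s}{(1+s)^2},\qquad\phi(s)=b(s)^4.$$
With $y=(1-s)/(1+s)$ we have $b=(1-y^2)/2$. Thus $b$ is a proper map from the open right half plane onto the disk $\mathbb B=\{|b-\frac12|<\frac12\}$, and $|b|^2+|1-b|^2\le1$ on $\mathbb H$. Since $|1-b^4|\le4|1-b|$ there,
$$|1-\phi|^2\le16(1-|\phi|),\qquad|\phi|\le16|s|^4\qquad(s\in\mathbb H).\tag3$$
In particular, either $|\phi|<1$ or $\phi=1$.

For a small rational $\varepsilon>0$, put $\sigma=s/\varepsilon$ and
$$h=\frac1{\sigma+1}\quad(n=1),\qquad h=\frac{3\sigma+1}{(\sigma+1)^3}\quad(n=2).$$
In both cases $|h|\le3/|\sigma+1|$ on $\mathbb H$. Define
$$T_d(s)=h(1-\phi)^{10}I+\Phi_d(\phi),\qquad\mathbf T=\operatorname{diag}(T_{d_i}).$$
Then $I-\mathbf TP=W-E$, where $E=h(1-\phi)^{10}P$.

*Step 2: High frequencies.* If $|\sigma|\ge\Lambda$, then (3) gives $\|E\|\le C(1-|\phi|)^5/\Lambda$. By (2), we can compute $\Lambda\geq1$, independent of $\varepsilon$ and $\mathcal G$, such that on $\mathbb H$
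$$|s|\ge\Lambda\varepsilon,\quad|\phi|<1,\quad|\Delta(\phi)|\ge\tfrac13(1-|\phi|)
\quad\Longrightarrow\quad\|W^{-1}\|\,\|E\|<1.\tag4$$

*Step 3: Low frequencies.* Let $s\in\mathbb H$, $|\sigma|\le\Lambda$ and $\xi\in[-1,1]$. We claim that
$$|1-\xi h|\ge|\sigma|^3/(1+\Lambda)^4.$$
For $n=1$, this follows from $|\sigma+1-\xi|\ge|\sigma|$. For $n=2$, it follows from
$$1-\xi h=\sigma h\left(\frac\sigma3+\frac83\,\frac{\sigma}{3\sigma+1}+\frac{1-\xi}\sigma\right),$$
because the bracket has real part at least $8|\sigma|^2/|3\sigma+1|^2$. Consequently,
$$\|(I-hP)^{-1}\|\le\sqrt q\,(1+\Lambda)^4\varepsilon^3/|s|^3.$$
By (3), $\|(\mathbf T-hI)P\|\le C|s|^4$. The product of these two bounds is at most $C(1+\Lambda)^5\varepsilon^4$. Choose $\varepsilon$ so that this is less than one and
$$(\Lambda\varepsilon)^4\le1/(32\bar g).\tag5$$
Then $I-\mathbf TP$ is invertible for all $s\in\mathbb H$ with $|s|\le\Lambda\varepsilon$, on every graph.

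*Step 4: Graphs that spell no accepted word.* For these graphs, $|\Delta(\phi)|\ge1-|\phi|$ and $\Delta(1)\ne0$. If $\phi(s)=1$, then $E=0$ and Lemma 5 applies. All other points are covered by Steps 2 and 3. So $I-\mathbf TP$ is invertible throughout $\mathbb H$.

*Step 5: Graphs that spell an accepted word.* Let $g=g(w)>1$, $r=(g-1)/(2g)$ and $k=8\kappa\ell$. The closed disk $\{(1+\zeta)/g:|\zeta|\le r\}$ has a diameter inside $(0,1)$, so it lies in $\mathbb B$. In polar coordinates, $\mathbb B=\{\varrho e^{\mathbf j\theta}:0<\varrho<\cos\theta\}$. Concavity of $\log\cos$ shows that $\mathbb B$ is closed under principal $k$th roots. Therefore
$$\Omega=\Big\{s:\ \operatorname{Re}s>0,\ b(s)=\big((1+\zeta)/g\big)^{1/k}\text{ for some }|\zeta|<r\Big\}$$
is a nonempty open set with compact closure in the open right half plane. On $\overline\Omega$ we have $\Delta=-\zeta$, so $\det W$ has a zero in $\Omega$.

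On $\partial\Omega$ we have $|\Delta|=r$ and $|\phi|\ge|b|^k\ge(1-r)/g$. This gives $1-|\phi|\le3r$. It also gives $|\phi|\ge1/(2\bar g)$, so $|s|\ge\Lambda\varepsilon$ by (3) and (5). Thus (4) applies, and $\det(W-tE)\ne0$ on $\partial\Omega$ for $0\le t\le1$. By Rouché's theorem, the number of zeros in $\Omega$ does not depend on $t$. Hence $I-\mathbf TP$ is singular at a point with $\operatorname{Re}s>0$.

*Step 6: The compensators.* Define
$$K_d(s)=\frac{s^n}{d}\,(I-T_d(s))^{-1}T_d(s).$$
The complete graph on $d+1$ nodes spells no word, and there $I-\mathbf TP$ acts on constant vectors as $I-T_d$. By Step 4, $I-T_d$ is invertible on $\mathbb H$. Near the origin $T_d=hI+O(s^4)$, so
$$K_d=\frac\varepsilon dI+O(s^3)\quad(n=1),\qquad 
K_d=\frac{\varepsilon^2}d\,\frac{3\sigma+1}{\sigma+3}I+O(s^2)\quad(n=2).\tag6$$
At infinity, $T_d=O(s^{-n})$. Thus $K_d$ is stable and proper, and $K_d(0)$ is a positive multiple of $I$. Its coefficients are rational, and its order is bounded in terms of $m$ and $\kappa$. Finally,
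$$Z_{\mathcal G}=s^n(I-\mathbf T)^{-1}(I-\mathbf TP).$$
By Lemma 1, the network is exponentially unstable if $\mathcal G$ spells an accepted word, and it reaches consensus otherwise.

*Step 7: Conclusion.* By Lemma 4, the design is admissible on $\mathfrak C$ exactly when no word is accepted. Lemma 3 now gives (a).

A graph has more nodes than the word it spells has letters. A computable bound on $\bar N$ would therefore bound the length of a shortest accepted word, and so decide the problem of Lemma 3. This gives (b).

A sound test that accepted every admissible design could be run in parallel with a search for an accepted word. Exactly one of the two would succeed, again deciding the problem. This gives (c). ∎

### E. High-order consensus

For $n\ge3$, we combine (1) with the serial construction of Hansson and Tegling [8]. Let $\eta=\mathbf K(s)Lx$ and $y=\ddot x+\eta$, and apply
$$u=-\eta^{(n-2)}-\sum_{k=1}^{n-2}\binom{n-2}{k}L^ky^{(n-2-k)}.\tag7$$
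The right-hand side is a linear function of compensator states and relative state measurements within $n-1$ hops.

**Corollary 6.** *For every $n\ge3$, the conclusions of Theorem 2 hold for the algorithm (7).*

*Proof.* Use the compensators constructed above for $n=2$. The closed loop is the cascade
$$\big(\tfrac{\mathrm d}{\mathrm dt}+L\big)^{n-2}y=0,\qquad\ddot x+\mathbf K(s)Lx=y.$$
Its solutions with $y\equiv0$ are those of the second-order network, so exponential instability is inherited. In general, $y$ and its derivatives converge exponentially to a polynomial that is common to all agents. Subtracting a double integral of this polynomial from every $x_i$ leaves the second-order network with an exponentially decaying input. So consensus is inherited as well. ∎

## IV. Admissibility with a margin

### A. An exact local characterization

We return to (1), with arbitrary $n$ and $m$, on the whole class $\mathfrak G_q$. For $s\in\mathbb H$, define the *margin*
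$$\mu(s)=\inf_{\mathcal G\in\mathfrak G_q}\sigma_{\min}(Z_{\mathcal G}(s)).$$
Its reciprocal is the worst gain at $s$, over all networks, from an additive input disturbance to $x$. Let $\mu_N(s)$ be the same infimum over graphs with at most $N$ nodes.

A *star* is a tuple $\theta=(a;b_1,\dots,b_d)$ of vectors in $\mathbb C^m$, with $1\le d\le q$. Its *half-links* are the pairs $(a,b_k)$. For $\gamma\ge0$, its *cost* is
$$f_\gamma(\theta)=\Big\|s^na+K_d(s)\sum_{k=1}^d(a-b_k)\Big\|^2-\gamma^2\|a\|^2.$$
A vector $v$ on a graph defines one star at each node, and their costs sum to $\|Z_{\mathcal G}v\|^2-\gamma^2\|v\|^2$.

Let $X\subset\mathbb C^m$ be finite. Weights $\nu_\theta\ge0$ on the stars with entries in $X$ are *balanced* if the half-links $(a,b)$ and $(b,a)$ have equal total weight for all $a\ne b$. We write this as $B\nu=0$. The integer matrix $B$ has at most $|X|^2$ rows, and its columns have $\ell^1$ norm at most $q$. The star counts of any graph are balanced. The converse below follows the argument used to approximate unimodular random trees by finite graphs [15].

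**Lemma 7.** *For balanced integer weights $\nu$, there are a simple graph, possibly disconnected, and a vector on it in which each star $\theta$ occurs $2q\nu_\theta$ times.*

*Proof.* Place $\nu_\theta$ copies of each star on the left and as many on the right. Match the half-links $(a,b)$ on the left with the half-links $(b,a)$ on the right. This gives a bipartite multigraph with edge multiplicities at most $q$.

Replace each node by $q$ copies indexed by $\mathbb Z_q$. Replace the $k$th edge between a left node $i$ and a right node $j$ by the edges from $(i,l)$ to $(j,l+k)$, for $l\in\mathbb Z_q$. The resulting graph is simple and has the required stars. ∎

**Theorem 8.** *For $s\in\mathbb H$ and $\gamma\ge0$, we have $\mu(s)\ge\gamma$ if and only if there is a function $\psi:\mathbb C^m\times\mathbb C^m\to\mathbb R$ with $\psi(a,b)=-\psi(b,a)$ and*
$$f_\gamma(a;b_1,\dots,b_d)\ge\sum_{k=1}^d\psi(a,b_k)\quad\text{for every star.}\tag8$$

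*Proof.* When (8) is summed over a graph, the right-hand sides cancel edge by edge. This proves sufficiency.

Suppose that $\mu(s)\ge\gamma$, and fix a finite set $X$. By Lemma 7, $\sum\nu_\theta f_\gamma(\theta)\ge0$ for all balanced integer weights. The cone of balanced weights is rational, so the same holds for real weights. Farkas' lemma gives a vector $\psi$ with $f_\gamma\ge B^T\psi$, which is (8) on $X$.

The stars with $d=1$ force $\psi(a,b)\in[-f_\gamma(b;a),f_\gamma(a;b)]$. The product of these nonempty intervals over all pairs in $\mathbb C^m$ is compact. Each required condition is closed, and we have shown that any finitely many can be satisfied together. Hence all can. ∎

**Remark 1.** The function $\psi$ is a neutral supply rate in the sense of Willems [4], at a single complex frequency. Quadratic supply rates lead to matrix inequalities such as those of [5]. Theorem 8 shows that the method loses nothing if the supply rate is not required to be quadratic.

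### B. A finite-size bound

**Theorem 9.** *For rational $0<\epsilon\le1$, there is an integer $N_\epsilon$, computable from $\epsilon$, $m$ and $q$, with $\log N_\epsilon=O_{m,q}(\epsilon^{-4m-4})$, such that for every design (1) and every $s\in\mathbb H$,*
$$\mu(s)\le\mu_{N_\epsilon}(s)\le\mu(s)+\epsilon\,\Gamma(s),\qquad\Gamma(s)=|s|^n+2q\max_d\|K_d(s)\|.$$

On lattices, such estimates follow by cutting a vector into boxes [16]. This fails on expanders, so we cut according to amplitude and then rewire.

*Proof.* The first inequality is immediate. For the second, fix a graph, write $Z=Z_{\mathcal G}(s)$, and take a unit vector $v$ with $\|Zv\|=\gamma:=\sigma_{\min}(Z)$. The matrix of block norms $\|Z_{ij}\|$ has row and column sums at most $\Gamma$. In particular, $\gamma\le\|Z\|\le\Gamma$. Put
$$\eta=\epsilon/5,\qquad R=\lceil2/\eta^2\rceil,\qquad\delta=\eta/(2\sqrt m).$$

Define the envelope $\bar v_i=\max_jq^{-\operatorname{dist}(i,j)}\|v_j\|$ and the level $t_i=\lfloor\log_q\bar v_i\rfloor$. The levels of neighbors differ by at most one, and
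$$\sum_i\bar v_i^2\le\sum_j\|v_j\|^2\sum_{r\ge0}q^rq^{-2r}\le2.$$

Partition the integers into bands of $R$ consecutive levels, and let $v^k$ be $v$ set to zero outside band $k$. If node $i$ and its neighbors lie in one band, then $\sum_k\|(Zv^k)_i\|^2=\|(Zv)_i\|^2$. Otherwise, this sum is at most $(\sum_j\|Z_{ij}\|\|v_j\|)^2$. For each node, the second case occurs for at most two of the $R$ possible partitions. Averaging shows that some partition satisfies
$$\sum_k\|Zv^k\|^2\le\gamma^2+2\Gamma^2/R\le(\gamma+\eta\Gamma)^2.$$

Next round the real and imaginary parts of $v_i$ toward zero, to multiples of $\delta q^{t_i}$. The total squared error is at most $2m\delta^2\sum_i\bar v_i^2\le\eta^2$. Thus one of the rounded pieces $\tilde v\ne0$ satisfies
$$\frac{\|Z\tilde v\|}{\|\tilde v\|}\le\frac{\gamma+2\eta\Gamma}{1-\eta}<\gamma':=\gamma+\epsilon\Gamma.$$
Since $\|v_i\|<q^{t_i+1}$, the values of $\tilde v$ lie in a set $X$ with at most $\chi=\lceil R(2q/\delta+1)^{2m}\rceil$ elements.

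The star counts of $\tilde v$ are balanced and have negative total cost $f_{\gamma'}$. Some extreme ray of the cone $\{\nu\ge0:B\nu=0\}$ therefore has negative cost. Its support has at most $\chi^2+1$ elements. By Cramer's rule and Hadamard's inequality, it has an integer generator with entries at most $q^{\chi^2}$. Lemma 7 realizes this generator on a graph with at most
$$N_\epsilon=2q(\chi^2+1)q^{\chi^2}$$
nodes. Some connected component has negative cost, so $\mu_{N_\epsilon}(s)<\gamma+\epsilon\Gamma$. Take the infimum over the original graph. ∎

**Corollary 10.** *Let $n\in\{1,2\}$. Consider designs for which every $K_d(0)$ is symmetric positive definite and, if $n=2$, every $K_d'(0)+K_d'(0)^T$ is positive definite. There is an algorithm for admissibility on $\mathfrak G_q$ that never errs on these designs. It halts unless the design is admissible and $\mu(s)=0$ for some $s\in\mathbb H$.*

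*Proof.* For a unit vector $v$ and small $s\in\mathbb H$,
$$v^*\mathbf K^{-1}Z_{\mathcal G}v=s^n\big(y_0+sy_1+O(|s|^2)\big)+v^*Lv.$$
Here $y_0\ge c>0$, $y_1$ is bounded, and $\operatorname{Re}y_1\le-c$ if $n=2$. All constants are computable and independent of the graph. For $n=1$, the modulus of this expression is at least $c|s|-O(|s|^2)$. For $n=2$, its quotient by $s$ has real part at least
$$c\operatorname{Re}s+c(\operatorname{Im}s)^2-O\big(|s|\operatorname{Re}s+|s|^3\big).$$
So every $Z_{\mathcal G}(s)$ is invertible for small $s\in\mathbb H$. The same holds for large $s$, by properness. We can therefore compute a compact half-annulus $\Omega\subset\mathbb H$ that contains all singular points in $\mathbb H$ of all networks, and a rational bound $\bar\Gamma$ for $\Gamma$ on $\Omega$.

Run two searches in parallel. The first looks for a graph with a singular point in $\Omega$. The second looks for an integer $k$ with $\mu_{N_{1/k}}>\bar\Gamma/k$ on $\Omega$. Each individual check is decidable by Tarski's procedure.

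By Lemma 1, the first search succeeds exactly for inadmissible designs. By Theorem 9, success of the second proves admissibility. Finally, the functions $Z_{\mathcal G}$ are equicontinuous on $\Omega$, so $\mu$ is continuous there. The second search thus succeeds whenever $\mu>0$ on $\Omega$. ∎

By (6), the designs in Theorem 2 satisfy these hypotheses. Within this class, the only obstacle to a decision is an admissible design whose gain at some $s\in\mathbb H$ is unbounded over networks.

### C. Third-order consensus with absolute feedback

Rewiring preserves degrees but not cycles. We now show that no substitute for Theorem 9 exists when gains may depend on cycles. We use the scalar third-order algorithm of [1], with absolute feedback added as suggested there.

Let a network be given by permutations $\pi_1,\dots,\pi_k$ of the agents, with a link of type $l$ between $i$ and $\pi_l(i)$. Each agent has at most $2k$ neighbors, and the symmetric Laplacian is defined by
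$$v^TLv=\sum_{i,l}(v_i-v_{\pi_l(i)})^2.$$
A *local rule* consists of $k$, a radius $r$, and a finite table. The table assigns a rational number to agent $i$ according to which words of length at most $r$ in $\pi_1^{\pm1},\dots,\pi_k^{\pm1}$ fix $i$.

Given a local rule $\gamma$ with positive values and a rational gain $a>0$, consider
$$x^{(3)}=-(L+\operatorname{diag}\gamma_i)(ax+\dot x+\ddot x).\tag9$$
Let $\lambda_*$ be the infimum of $\lambda_{\min}(L+\operatorname{diag}\gamma_i)$ over all networks. As in [1], the modal polynomial $s^3+\lambda(s^2+s+a)$ is Hurwitz for $\lambda>a$ and has roots with positive real part for $0<\lambda<a$.

Thus, if $a>\lambda_*$, some network is exponentially unstable. If $a<\lambda_*$, all networks are exponentially stable with a common rate and overshoot. This is because the modal decomposition is orthogonal and the modes range over a compact set of Hurwitz matrices.

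**Theorem 11.** *No algorithm approximates $\lambda_*$ to a prescribed accuracy, given the local rule. Any test that accepts $(\gamma,a)$ only when all networks (9) are stable fails to accept some pair with $a<\lambda_*$.*

The proof is a reduction from a deep theorem of Bowen, Chapman, Lubotzky and Vidick [17], [18], which is used nowhere else in this paper. It states that the sofic value of a subgroup test cannot be approximated. Taking $f_i$ to be the probability that the test rejects at the point $i$, it gives the following:

> No algorithm, given a local rule $f$ with values in $[0,1]$ and a rational $\epsilon>0$, approximates $f_*=\inf\frac1N\sum_if_i$ to within $\epsilon$. The infimum is over all finite networks of permutations.

*Proof.* Given $f$ and a positive integer $t$, put $\gamma=(1+f)/t$. We claim that
$$f_*-2(2k+1)^r\sqrt{k/t}\ \le\ t\lambda_*-1\ \le\ f_*.\tag{10}$$
Fix a network. Let $\lambda$ be the smallest eigenvalue of $tL+\operatorname{diag}f_i$, with real unit eigenvector $v$. Testing with a constant vector gives $\lambda\le\frac1N\sum_if_i\le1$. This proves the upper bound in (10), and also $v^TLv\le1/t$.

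For a set $U$ of agents, let $\partial U$ be the set of links with exactly one endpoint in $U$. Extend each partial permutation induced on $U$ to a permutation of $U$. This changes $f_i$ at no more than $(2k+1)^r|\partial U|$ agents. Hence
$$f_*|U|\le\sum_{i\in U}f_i+(2k+1)^r|\partial U|.$$
As in the proof of Cheeger's inequality, take $U=\{i:v_i^2>y\}$ and integrate over $y>0$. With the Cauchy–Schwarz inequality, this gives
$$f_*\le\sum_if_iv_i^2+(2k+1)^r\sum_{i,l}\big|v_i^2-v_{\pi_l(i)}^2\big|\le\lambda+(2k+1)^r\sqrt{4k/t}.$$
This proves (10). An algorithm approximating $\lambda_*$ would therefore approximate $f_*$, which is impossible.

For the second statement, enumerating networks gives upper bounds that converge to $\lambda_*$. A test as described that accepted every pair with $a<\lambda_*$, run in parallel on all rational $a>0$, would give lower bounds that converge to $\lambda_*$. Together they would approximate $\lambda_*$. ∎

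## V. Conclusions

The loss of stability discovered in [1] cannot, in general, be predicted from the local dynamics by any algorithm. This is so even for identical integrators that use only their degree and the sum of their relative measurements. For this architecture, every effective criterion for admissibility is conservative, and no computable amount of testing on finite networks can replace one.

A uniform margin changes the answer for degree-dependent compensators, where it has an exact local characterization and can be approximated on networks of bounded size. When gains may depend on short cycles, even uniform exponential stability can escape any given test.

The dimension $m$ in Theorem 2 is fixed but large, and we have not tried to reduce it. The proof does not cover (1) with scalar agents or with static matrix gains, and we do not know whether those cases are decidable. The bound of Theorem 9 is also far too large for direct computation, and its optimal order is open.
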